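# When does the method of successive averages converge? A classification of stochastic user equilibrium models with separable link costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the choice models for which the method of successive averages (MSA) solves stochastic user equilibrium on every network. We allow any smooth model with positive, bounded choice shares, provided some share somewhere decreases with its own cost. Networks have prescribed path sets and Bureau of Public Roads (BPR) link costs with a fixed exponent. We show that MSA converges on all such networks, from every positive start and with every standard step-size sequence, if and only if the model has a symmetric Jacobian or equilibrium is unique on all such networks. The second condition requires neither an objective function nor monotonicity. The proof turns a non-convergent run into a second equilibrium of a network whose links are divided into lanes. Under uniqueness, a small constant step-size gives global linear convergence, at a rate controlled by real eigenvalues alone. Given a margin in the exponent and bounds on relative flow ranges and sensitivities, the step-size and iteration count are independent of network size. When both conditions fail and link costs may level off, some network has a unique equilibrium that MSA with small steps misses from almost every start.

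## 1 Introduction

The method of successive averages (MSA) loads demand onto a network at the current link costs and moves the current flows part of the way toward this target. It needs only a loading procedure, so it is applied to many stochastic user equilibrium (SUE) models for which no convergence proof is available. For the logit model, Bagchi and Boyles (2026) explain its behavior through the Jacobian of the target mapping. The relevant eigenvalues are real and non-positive, and a small constant step-size $s$ gives the local rate $1-s$. They ask how far such conclusions extend to other error distributions. In this paper, we answer the convergence part of that question with a necessary and sufficient condition.

The usual convergence proofs rest on an objective function or on monotonicity of the loading. Both can disappear when perception errors grow with travel cost, as in the weibit model. The Jacobian may then have complex eigenvalues, and its spectrum at equilibrium says nothing directly about distant starting points.

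Our approach is to study a network together with its *refinements*. A refinement divides each link into lanes and the travelers into groups, with each group confined to one lane of every link. We show that an oscillation over time in a network can be reproduced as a stationary pattern across the lanes of a refinement. A complex eigenvalue becomes a real one, and a run of MSA that never settles becomes a second equilibrium.

This leads to three results. They concern smooth choice models with positive, bounded shares and prescribed path sets. Link costs are separable and non-decreasing, with elasticity below a fixed number $\beta$; BPR costs with exponent $\beta$ are the main example.

1. If no refinement of a given network has two equilibria under any BPR costs, then MSA converges globally on that network. Convergence is linear for small constant step-sizes (Theorem 2).
2. If uniqueness holds on all networks of a model, then $O(\log(1/\varepsilon))$ iterations give cost-weighted relative error $\varepsilon$, independently of network size. This requires a margin in the elasticity and bounds on relative flow ranges and sensitivities (Theorem 3).
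3. Suppose some share somewhere decreases with its own cost. Then MSA converges on all BPR networks of the model, for all positive starts and standard step-sizes, exactly when the model has a symmetric Jacobian or SUE is unique on all those networks (Theorem 4).

The step-size thresholds in these results are not explicit, and we report no computational experiments.

Section 2 discusses earlier work, and Section 3 defines the setting. Section 4 analyzes the spectrum of the target mapping under refinement. Sections 5, 6 and 7 prove the three results in turn, and Section 8 concludes. Appendix A shows that weibit models fall on both sides of the classification.

## 2 Literature review

Daganzo and Sheffi (1977) introduced SUE. When the error distribution does not depend on costs, the loading is the gradient of a concave function. This yields the objective function of Sheffi and Powell (1982) and the convergence theorem of Powell and Sheffi (1982). Cantarella (1997) proves convergence for fixed-point formulations under monotonicity and symmetry assumptions. Yao and Zhang (2026) give globally convergent methods for perturbed utility Markovian models. These results provide sufficient conditions.

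A second line of work studies eigenvalues at equilibrium. It includes Cantarella and Cascetta (1995) on day-to-day dynamics, Bar-Gera and Boyce (2006) on constant step-sizes in a non-convex combined model, and Bagchi and Boyles (2026) on logit SUE. For the weibit model of Castillo et al. (2008), Qu et al. (n.d.) derive stability conditions from the Jacobian. Such conditions are local. Even stability of the Jacobian at every point does not imply global convergence of a dynamical system in three or more dimensions (Cima et al., 1997).

Uniqueness outside the classical setting has been studied separately, for example by Konishi (2004) and Bhattacharya and Makiranta (2026). To our knowledge, earlier work neither deduces convergence of MSA from uniqueness alone nor characterizes the models for which MSA always converges.

Several of our tools have antecedents elsewhere. Refinements resemble the graph covers used to analyze message passing by Ruozzi and Tatikonda (2013). Our linear argument is related to Kraaijevanger's (1991) characterization of diagonal stability. The connection between calibration and equilibrium follows Foster and Vohra (1997). The polynomial step in Section 6 is of the kind studied by Einsiedler et al. (2003), and the ring in Section 7 uses the cyclic competition pattern of May and Leonard (1975).

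## 3 Background

Products and exponentials of vectors are taken componentwise. The letters $c$ and $C$, when used as constants, are positive and may change between occurrences.

A **rule** is a bounded, twice continuously differentiable mapping $\mathcal P:(0,\infty)^n\to(0,\infty)^n$. It gives the shares of demand on $n$ paths as functions of their costs. A **model** is a set of rules, possibly with different values of $n$.

A **network of the model** has $L$ links and finitely many origin-destination (OD) pairs. Pair $r$ has a demand $d_r>0$, a rule $\mathcal P^r$ from the model, and prescribed paths with link-path incidence matrix $D_r$. Zero-cost connectors are allowed and omitted from the notation, so a path may be any nonempty set of links. Every link lies on some path. At link costs $t>0$, the loaded link flows are

$$\mathcal A(t)=\sum_r d_rD_r\,\mathcal P^r(D_r^Tt).$$

Shares need not sum to one, which permits elastic demand. Rules that depend on overlap, such as probit with variances proportional to congested costs, are included by letting the "paths" of a rule be disjoint road segments. All our constructions preserve this disjointness, so the results also hold when it is imposed throughout.

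Link $l$ has a cost function $\tau_l$ that is positive and continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$. Fix $\beta>0$. Costs are **admissible** if each elasticity $x\tau_l'(x)/\tau_l(x)$ lies in $[0,\beta)$ for all $x>0$. A **BPR cost** is a function $\alpha_0+\alpha_1x^\beta$ with $\alpha_0>0$ and $\alpha_1\ge0$. Such costs are admissible, and we use two facts about them.

- **(B1)** For $a,t>0$ and $0\le b<\beta$, the BPR cost $t\,[1-b/\beta+(b/\beta)(x/a)^\beta]$ has value $t$ and elasticity $b$ at $x=a$.
- **(B2)** Two positive points $(a,t)$ and $(a',t')$ lie on a common BPR curve if $t'=t$ or $\log(a'/a)/\log(t'/t)>1/\beta$. This follows by solving for $\alpha_0$ and $\alpha_1$.

Write $\mathcal T(a)=(\tau_l(a_l))_l$. The **target mapping** is $\mathcal G=\mathcal A\circ\mathcal T$, and the residual is $\mathcal F(a)=\mathcal G(a)-a$. An SUE is a zero of $\mathcal F$. From a start $a^0>0$, MSA computes

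$$a^{k+1}=(1-s_k)a^k+s_k\mathcal G(a^k),\qquad s_k\in(0,1].$$

Path-based MSA induces the same recursion on link flows. A step-size sequence is **standard** if $\sum s_k=\infty$ and $\sum s_k^2<\infty$. We say **MSA converges** on a network with given costs if $\mathcal F(a^k)\to0$ for every positive start and every standard sequence.

Every run lies in a box $\mathbb X=[\underline a,\bar a]^L$ that contains all SUEs and is mapped into its interior by $\mathcal G$. To obtain one, take $\bar a$ large, using the boundedness of $\mathcal A$. Then take $\underline a>0$ small, using the positivity of $\mathcal G$ on $[0,\bar a]^L$. Except in Section 6, $\mathbb X$ denotes such a box.

## 4 Spectral analysis of the target mapping

We first define refinements and a number that records their largest real eigenvalue. We then show that this number also bounds the real parts of complex eigenvalues and decides uniqueness.

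### 4.1 Refinements and the gain

Let $H(t)$ be the matrix with entries $\partial\log\mathcal A_l/\partial\log t_j$. At an SUE $\hat a$ with costs $\hat t$ and cost elasticities $b_l$, the chain rule gives

$$\mathcal G'(\hat a)=\operatorname{diag}(\hat a)\,H(\hat t)\operatorname{diag}(b)\,\operatorname{diag}(\hat a)^{-1}.\tag{1}$$

For logit, this matrix has the same nonzero eigenvalues as the reduced Jacobian of Bagchi and Boyles (2026). We write $\bar b=\max_l b_l$.

**Definition 1.** A *refinement* replaces each link by finitely many parallel lanes and divides the demand into finitely many groups. Each group is a fixed positive fraction of every OD demand. It keeps the original rules and paths but uses one assigned lane of each link. Every lane is assigned to some group and has its own cost function.

A refinement is a network of the same model. A network is a refinement of itself, and a refinement of a refinement is again a refinement.

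Any random vector $U\in\mathbb R^L$ with finitely many values defines a refinement. It has a lane $(l,x)$ for each value $x$ of $U_l$. Each value $u$ of $U$ gives a group of size $\Pr(U=u)$, assigned to the lanes $(l,u_l)$. If every lane $(l,x)$ has cost $t_le^{\eta x}$, then the flow loaded on that lane is

$$\Pr(U_l=x)\;\mathbb E\big[\mathcal A_l(te^{\eta U})\mid U_l=x\big].\tag{2}$$

**Definition 2.** The *gain* $\gamma\in[0,\infty]$ of a network is the supremum of the real eigenvalues of $BH(t)$, over all its refinements, all lane costs $t>0$, and all diagonal matrices $B$ with entries in $[0,1]$.

The gain does not depend on cost functions and cannot increase under refinement. For logit it is zero, by Theorem 1 of Bagchi and Boyles (2026).

### 4.2 Real eigenvalues bound the spectrum

We begin with a componentwise test for real eigenvalues.

**Lemma 1.** *A number $\lambda>0$ is an eigenvalue of $BH$ for some diagonal $B$ with entries in $[0,1]$ if and only if some real $u\ne0$ satisfies*

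$$u_l(Hu)_l\ge\lambda u_l^2\quad\text{for all }l.\tag{3}$$

*Proof.* If $BHu=\lambda u$, then $(Hu)_l/u_l=\lambda/B_{ll}\ge\lambda$ wherever $u_l\ne0$. Conversely, set $B_{ll}=\lambda u_l/(Hu)_l$ where $u_l\ne0$, and $B_{ll}=0$ elsewhere. ∎

We call such a vector a *witness* for $\lambda$.

**Theorem 1.** *Let a network have gain $\gamma$.*

1. *If $\gamma$ is finite, then at any SUE every eigenvalue of $\mathcal G'$ has real part at most $\bar b\gamma$.*
2. *If $\beta\gamma\le1$, every refinement has exactly one SUE under any admissible costs.*
3. *If $\beta\gamma>1$, some refinement has two SUEs under some BPR costs.*

*Proof.* For part 1, by (1) it suffices to rule out $BHv=zv$ with $v\ne0$ and $\operatorname{Re}z>\lambda>\gamma$. Wherever $v_l\ne0$, the ratio $z_l=(Hv)_l/v_l=z/B_{ll}$ has real part greater than $\lambda$. Perturb the nonzero coordinates of $v$ so that their arguments become multiples of $2\pi/N$ for some $N$. If the perturbation is small, the new ratios $z_l=(Hv)_l/v_l$ still have real parts greater than $\lambda$.

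Let $\zeta$ be a uniformly random $N$th root of unity, and put $U=\operatorname{Re}(\zeta v)$. The law of each $\zeta v_l$ is invariant under conjugation, so $\mathbb E[\operatorname{Im}(\zeta v_l)\mid U_l]=0$. For each nonzero value $x$ of $U_l$, it follows that

$$\mathbb E[(HU)_l\mid U_l=x]=(\operatorname{Re}z_l)\,x.$$

The left side is the derivative of the logarithm of (2) at $\eta=0$. Hence the vector with value $x$ on lane $(l,x)$ is a witness for $\lambda$ in the refinement defined by $U$. This contradicts $\lambda>\gamma$.

For part 2, all real eigenvalues at an SUE are at most $\bar b\gamma<1$, so $\det(I-\mathcal G')>0$ there. The mapping $a\mapsto a-\mathcal G(a)$ has Brouwer degree one on $\mathbb X$, and each zero contributes $+1$. There is therefore exactly one zero.

For part 3, choose a refinement, costs $t$, and a witness $u$ for some $\lambda>1/\beta$. Put $t'=te^{\eta u}$. Wherever $u_l\ne0$,

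$$\frac{\log(\mathcal A_l(t')/\mathcal A_l(t))}{\log(t'_l/t_l)}\longrightarrow\frac{(Hu)_l}{u_l}>\frac1\beta\qquad(\eta\to0).$$

For small $\eta>0$, (B2) gives BPR costs under which $\mathcal A(t)$ and $\mathcal A(t')$ are distinct SUEs. ∎

## 5 Convergence analysis of MSA under uniqueness

Theorem 1 shows that uniqueness on refinements implies local stability. We obtain global convergence through three lemmas. Lemma 2 shows that long runs of MSA satisfy an averaged equilibrium condition on each link. Lemma 3 replaces a distribution satisfying such a condition by a finite one. Lemma 4 turns that finite distribution into a second equilibrium.

Call a random flow vector $a\in\mathbb X$ **calibrated** if $\mathbb E[\mathcal G_l(a)\mid a_l]=a_l$ for every $l$.

**Lemma 2.** *Consider a sequence of finite MSA runs in $\mathbb X$ whose largest step-sizes tend to zero and whose step-size sums tend to infinity. In each run, sample $a^k$ with probability proportional to $s_k$. Every weak limit point of these distributions is calibrated.*

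*Proof.* For a smooth function $\varphi$ of one variable,

$$\varphi(a_l^{k+1})-\varphi(a_l^k)=s_k\varphi'(a_l^k)\mathcal F_l(a^k)+O(s_k^2).$$

Sum over the run and divide by $\sum s_k$. The left side telescopes, so in the limit $\mathbb E[\varphi'(a_l)\mathcal F_l(a)]=0$. Since $\varphi$ is arbitrary, $\mathbb E[\mathcal F_l(a)\mid a_l]=0$. ∎

Simple rounding of a limit distribution is not enough, because rounding errors can dominate on lanes close to equilibrium. The next lemma repairs those lanes using the margin available on the others.

**Lemma 3.** *Let $\mathcal R:\mathbb R^L\to\mathbb R^L$ be locally Lipschitz, with $\mathcal R_l$ non-increasing in $u_l$. Let $U$ be a bounded random vector, not almost surely zero, such that*

$$\operatorname{sgn}(U_l)\,\mathbb E[\mathcal R_l(U)\mid U_l]\ge c|U_l|\quad\text{for all }l.\tag{4}$$

*Then some finitely valued $V$, not almost surely zero, satisfies $x\,\mathbb E[\mathcal R_l(V)\mid V_l=x]>0$ for every $l$ and every nonzero value $x$ of $V_l$.*

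*Proof.* Call a pair $(l,\sigma)$, with $\sigma=\pm1$, active if $\Pr(\sigma U_l>0)>0$. By (4), for each active pair the support of $U$ contains a point $z=z^{l\sigma}$ with $\sigma z_l>0$ and $\sigma\mathcal R_l(z)>0$.

Choose $\rho>0$ so small that each of these finitely many points has two properties. Its nonzero coordinates exceed $3\rho$ in absolute value, and $\sigma\mathcal R_l(u)\ge\rho$ whenever $\|u-z\|_\infty\le2\rho$. Let $\omega>0$ be the least of the probabilities $\Pr(|U_j-z_j|\le\rho)$, over these points and all $j$.

For $0<\eta<\rho$, round each coordinate of $U$ away from zero to a multiple of $\eta$, leaving zeros unchanged. Let $\nu_0$ be the resulting law and $q_j$ its marginals. For $x\ne0$, (4) and the Lipschitz property give

$$\operatorname{sgn}(x)\int_{u_l=x}\mathcal R_l\,d\nu_0\ge(c|x|-C\eta)\,q_l(x).$$

For each active pair, with $z=z^{l\sigma}$, define a product measure $\nu^{l\sigma}$ with the following factors.

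- Factor $l$ is $q_l$ restricted to $0<\sigma x\le\rho$.
- For $j\ne l$ with $z_j\ne0$, factor $j$ is $q_j$ restricted to $|x-z_j|\le2\rho$. Its mass is at least $\omega$.
- For $z_j=0$, factor $j$ is the unit mass at zero.

On the support of $\nu^{l\sigma}$ we have $\sigma\mathcal R_l\ge\rho$, because moving coordinate $l$ from $z_l$ toward zero cannot decrease $\sigma\mathcal R_l$. Also, for $x\ne0$, each such measure gives the set $\{u_j=x\}$ mass at most $q_j(x)$.

Put $\nu=\nu_0+\varepsilon\sum\nu^{l\sigma}$. If $0<\sigma x\le\rho$, the only added measure that charges $\{u_l=x\}$ is $\nu^{l\sigma}$. Therefore

$$\operatorname{sgn}(x)\int_{u_l=x}\mathcal R_l\,d\nu\ge
\begin{cases}
(c\rho-C\eta-C\varepsilon)\,q_l(x),&|x|>\rho,\\
(\varepsilon\rho\omega^L-C\eta)\,q_l(x),&0<|x|\le\rho,
\end{cases}$$

with $C$ independent of $\varepsilon$ and $\eta$. Choose $\varepsilon$ small and then $\eta$ small, so that both coefficients are positive. The normalization of $\nu$ is the law of $V$. ∎

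**Lemma 4.** *If $\beta\gamma\le1$ and costs are admissible, every calibrated flow vector equals the SUE $\hat a$ almost surely.*

*Proof.* Let $a$ be calibrated, and define

$$U_l=\log\frac{\tau_l(a_l)}{\hat t_l},\qquad \mathcal R_l(u)=e^{-u_l/\beta}\,\frac{\mathcal A_l(\hat te^u)}{\hat a_l}-1.$$

Taking $B$ with a single nonzero entry in Definition 2 shows that $H_{ll}\le\gamma\le1/\beta$ everywhere. Thus $\mathcal R_l$ is non-increasing in $u_l$.

On $\mathbb X$, the elasticities are bounded by some $\beta'\in(0,\beta)$. Hence $a_l/\hat a_l\ge e^{U_l/\beta'}$ when $U_l>0$, and the reverse inequality holds when $U_l<0$. Calibration gives

$$\mathbb E[\mathcal R_l(U)\mid a_l]=e^{-U_l/\beta}a_l/\hat a_l-1.$$

Since $U$ is bounded and $1/\beta'>1/\beta$, condition (4) follows.

Suppose $U$ is not almost surely zero. Take $V$ from Lemma 3 and form its refinement. Compare the lane costs $\hat t_l$ with the lane costs $\hat t_le^x$. By (2), the ratio of the corresponding flows on lane $(l,x)$ is

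$$e^{x/\beta}\big(1+\mathbb E[\mathcal R_l(V)\mid V_l=x]\big).$$

For $x\ne0$, its logarithm divided by $x$ exceeds $1/\beta$. By (B2), the refinement has two SUEs under suitable BPR costs, contrary to Theorem 1.

So $U=0$ and $\mathcal G(a)=\hat a$ almost surely. Calibration then gives $a=\hat a$. ∎

**Theorem 2 (Uniqueness on refinements implies global convergence).** *Suppose no refinement of a network has two SUEs under any BPR costs; equivalently, $\beta\gamma\le1$. Give the network any admissible costs, and fix $\lambda$ with $\bar b\gamma<\lambda<1$. For each box $\mathbb X$ there are $\bar s>0$ and $C$ such that every run in $\mathbb X$ with step-sizes at most $\bar s$ satisfies*

$$\|a^k-\hat a\|\le C\exp\Big(-(1-\lambda)\sum_{j<k}s_j\Big).\tag{5}$$

*In particular, $a^k\to\hat a$ from every positive start whenever $s_k\to0$ and $\sum s_k=\infty$.*

*Proof.* By Theorem 1, all eigenvalues of $\mathcal G'(\hat a)$ have real part less than $\lambda$. There is therefore an inner product with $\langle v,\mathcal G'(\hat a)v\rangle\le\lambda'\|v\|^2$ for some $\lambda'<\lambda$. In a small open ball $\mathbb U$ about $\hat a$ for this norm, any sufficiently small step $s$ multiplies the distance to $\hat a$ by at most $e^{-(1-\lambda)s}$.

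We claim that, for some $n$, no run with steps at most $1/n$ can avoid $\mathbb U$ until its steps sum to $n$. Otherwise, compactness and Lemma 2 would give a calibrated distribution on $\mathbb X\setminus\mathbb U$, contradicting Lemma 4. The claim and the local contraction give (5). If $s_k\to0$, apply (5) to a tail of the run. ∎

Thus a small constant step-size gives linear convergence, and harmonic step-sizes give error $O(k^{-(1-\lambda)})$. The dependence on $\gamma$ cannot be removed. By (B1), BPR refinements have equilibria with real eigenvalues arbitrarily close to $\beta\gamma$.

## 6 A convergence rate independent of network size

The constants in Theorem 2 depend on the network. We now show that uniqueness across a whole model makes them uniform. We first derive a norm inequality from uniqueness, and then integrate it to obtain a function that MSA decreases.

Write $m_l=t_l\mathcal A_l(t)$ and $\phi_p(x)=\operatorname{sgn}(x)|x|^{p-1}$, with $\phi_p(0)=0$.

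**Lemma 5.** *Suppose every network of a model has $\beta\gamma\le1$. Then at least one of the following holds.*

*(a) There is $p\in[1,\infty)$ such that, for every network of the model and all $t>0$ and $u$,*

$$\sum_l m_l\,\phi_p(u_l)\big((Hu)_l-\lambda u_l\big)\le0\quad\text{with }\lambda=1/\beta.\tag{6}$$

*(b) $\|H(t)\|_\infty\le1/\beta$ for every network of the model and all $t>0$.*

*Proof.* Suppose both fail. We will combine counterexamples for different values of $p$ into a witness for some $\lambda>1/\beta$.

Call a network with chosen $t$ and $u$ a *test*. Starting with $\lambda=1/\beta$, define

$$f_l=m_l\big(\operatorname{sgn}(u_l)(Hu)_l-\lambda|u_l|\big),\qquad f(p)=\sum_{l:\,u_l\ne0}f_l\,|u_l|^{p-1}.$$

Since (a) fails, each $p\ge1$ has a test with $f(p)>0$.

Since (b) fails, some test has $\|u\|_\infty=1$ and $(Hu)_l>1/\beta$ on some link $l$. Cut two short links in series from $l$. Give them $u$-values $x_+\in(1,\beta(Hu)_l)$ and $x_-\in(0,1)$. If their costs are small enough, both have positive coefficients, bounded away from zero uniformly in $x_-$. For each $p<1$, taking $x_-$ small makes $f(p)>0$. For one fixed small $x_-$, these two links have strictly the largest and smallest nonzero values of $|u|$. Their terms then dominate as $p\to\pm\infty$.

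By compactness, we can choose finitely many tests, including this last one, such that at each real $p$ one of them is positive. This property and the dominance of the extreme terms persist under small changes of $\lambda$, the costs, and the nonzero $u_l$. We may therefore assume that $\lambda>1/\beta$, that all costs are rational, and that every nonzero $|u_l|$ is an integer power of a common $q>1$.

Each $f$ is now a Laurent polynomial in $y=q^{p-1}$. Multiply each by a power of $y$ to obtain polynomials $F_j$ of degrees $n_j$ with nonzero constant terms. The functions $\tilde F_j=F_j/(1+y)^{n_j}$ are continuous on $[0,\infty]$, and

$$\sum_j\max(\tilde F_j,0)\,\tilde F_j>0\quad\text{on }[0,\infty].$$

Approximate each $\max(\tilde F_j,0)$ uniformly by a Bernstein polynomial in $y/(1+y)$, and clear denominators. This gives polynomials $Q_j$ with non-negative coefficients such that $\sum Q_jF_j>0$ on $(0,\infty)$. By Pólya's theorem, a polynomial positive on $(0,\infty)$ has non-negative coefficients after multiplication by a high power of $1+y$ (Hardy et al., 1952, Section 2.24). So we may assume that $\sum Q_jF_j$ has non-negative coefficients.

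This polynomial itself belongs to a test. Indeed, scaling demands scales $f$, multiplying $u$ by $q$ multiplies $f$ by $qy$, and disjoint unions add the polynomials. Adjoin a copy of the resulting test with $u$ negated. We then have $u\ne0$ and

$$\sum_{l:\,u_l=x}f_l\ge0\quad\text{for every }x\ne0.\tag{7}$$

Finally, split links in series until all have the same cost, with each piece keeping its $u$-value. This preserves (7). Number the links $1,\dots,M$. Build a network with links $(x,j)$, where $x$ is a value of $u$ and $j\in\mathbb Z_M$. Superimpose $M$ copies of the test, with copy $i$ using link $(u_l,l+i)$ in place of link $l$. Give link $(x,j)$ the common cost and the $u$-value $x$.

Link $(x,j)$ carries exactly one copy of each old link with $u_l=x$. Its coefficient is therefore the sum in (7). We have obtained a witness for $\lambda>1/\beta$, a contradiction. ∎

To state a uniform rate, we need a measure of conditioning. Call a box $\mathbb X=\prod_l[\underline a_l,\bar a_l]$ of positive flows **$\kappa$-regular** if $\mathcal G(\mathbb X)\subseteq\mathbb X$, each $\bar a_l\le\kappa\underline a_l$, and

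$$\sum_j t_j\Big|\frac{\partial\mathcal A_l}{\partial t_j}\Big|\le\kappa\mathcal A_l,\qquad
\sum_j t_j\Big|\frac{\partial\mathcal A_j}{\partial t_l}\Big|\le\kappa\mathcal A_l\tag{8}$$

for all $l$ and all $t\in\mathcal T(\mathbb X)$.

The inequalities (8) follow, by summing over OD pairs, from the same inequalities for the individual rules. For example, fix finitely many rules and a compact interval of positive path costs. Suppose path costs stay in that interval whenever $0\le a_l\le\sup\mathcal A_l$ for all $l$. Then the smallest box containing the targets of these flows is $\kappa$-regular, with $\kappa$ independent of the network.

**Theorem 3 (Uniform linear convergence).** *Suppose SUE is unique on every network of a model under all BPR costs with exponent $\beta$. Let $0<\beta'<\beta$ and $\kappa\ge1$. There are $\bar s,c,C>0$, depending only on $\beta,\beta',\kappa$, with the following property. On any network of the model with cost elasticities in $[0,\beta']$, every run that starts in a $\kappa$-regular box and has step-sizes at most $\bar s$ satisfies*

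$$\frac{\sum_l\hat t_l\,|a_l^k-\hat a_l|}{\sum_l\hat t_l\,\hat a_l}\le C\exp\Big(-c\sum_{j<k}s_j\Big).$$

*Proof.* All constants below depend only on $\beta,\beta',\kappa$. The box contains $\hat a$ by Brouwer's theorem and uniqueness.

*Step 1: Choosing the exponent.* Fix $t\in\mathcal T(\mathbb X)$, and let $\ell_p(m)$ denote the $p$-norm with weights $m_l$. Theorem 1 and Lemma 5 give $p_0\in[1,\infty]$, independent of $t$, such that the matrix exponential $e^{sH}$ has norm at most $e^{s/\beta}$ on $\ell_{p_0}(m)$ for $s\ge0$. For finite $p_0$, this follows by differentiating the norm along $\dot u=Hu$.

We use the Riesz–Thorin theorem: the logarithm of the $\ell_p(m)$ operator norm of a matrix is convex in $1/p$. By (8), $H$ has norm at most $\kappa$ for $p=\infty$ and $p=1$, and hence for all $p$. Choose $\vartheta\in(0,1)$ so small that

$$\lambda:=(1-\vartheta)/\beta+\vartheta\kappa<1/\beta',$$

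and set $1/p=(1-\vartheta)/p_0+\vartheta/2$. Interpolation between $p_0$ and $2$ bounds the norm of $e^{sH}$ on $\ell_p(m)$ by $e^{s\lambda}$. Differentiating at $s=0$ gives the inequality in (6) for this $p$ and $\lambda$, throughout $\mathcal T(\mathbb X)$. Moreover, $1/p\in[\vartheta/2,1-\vartheta/2]$.

*Step 2: Integrating the inequality.* For $a\in\mathbb X$, put

$$x_l=a_l/\hat a_l,\qquad \rho_l=\tau_l(a_l)/\hat t_l,\qquad g_l=\mathcal A_l(\hat t\rho)/\hat a_l,\qquad \hat m_l=\hat t_l\hat a_l.$$

Let $r=(1+\lambda)/(p-1)$ and $z_l=\rho_l^r-1$. Follow the curve $\rho_l(\sigma)=(1+\sigma z_l)^{1/r}$ for $0\le\sigma\le1$, whose costs stay in $\mathcal T(\mathbb X)$. Along it, $m_l=\hat m_l\rho_lg_l$, and the logarithmic velocity is $u_l=z_l/(r\rho_l^r)$. Substitution in (6) gives

$$\sum_l\hat m_l\,\phi_p(z_l)\,\frac{d}{d\sigma}\big(g_l\rho_l^{-\lambda}\big)\le0.$$

After integration,

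$$\sum_l\hat m_l\,\psi(\rho_l)(g_l-\rho_l^\lambda)\le0,\qquad \psi(\rho):=\rho^{-\lambda}\phi_p(\rho^r-1).\tag{9}$$

*Step 3: Descent.* Use the norm of $\ell_p(\hat m)$. The quantities $x_l,\rho_l,g_l$ are bounded above and away from zero. Each $\rho_l$ is a uniformly Lipschitz, non-decreasing function of $x_l$. The bound on $H$ therefore gives

$$\|g-1\|\le C\|\rho-1\|,\qquad\|\rho-1\|\le C\|x-1\|.\tag{10}$$

Also, $\rho_l^{1/\beta'}$ lies between $1$ and $x_l$, and $\lambda<1/\beta'$. Hence $\psi(\rho_l)(x_l-\rho_l^\lambda)\ge c|\rho_l-1|^p$.

Define

$$W(x)=\sum_l\hat m_l\int_1^{x_l}\big[\psi(\rho_l(y))+\varepsilon\phi_p(y-1)\big]\,dy.$$

By (9) and convexity of $|y-1|^p$,

$$\nabla W(x)\cdot(g-x)\le-c\|\rho-1\|^p+\frac\varepsilon p\big(\|g-1\|^p-\|x-1\|^p\big).$$

Fix $\varepsilon$ small enough that, by (10), this is at most $-(\varepsilon/p)\|x-1\|^p$. The function $W$ lies between constant multiples of $\|x-1\|^p$.

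When $y$ changes by $h$, the integrand of $W$ changes by at most $C|h|^{p-1}$ if $p\le2$. If $p\ge2$, it changes by at most $C|h|(|y-1|+|h|)^{p-2}$. Together with (10), this gives

$$W(x+s(g-x))\le\big(1-cs+Cs^{\min(p,2)}\big)W(x).$$

Since $p$ is bounded away from one, the factor is at most $e^{-cs/2}$ for $s\le\bar s$. Iterate, take $p$th roots, and apply Hölder's inequality with the weights $\hat m$ normalized to sum to one. ∎

## 7 Classification of choice models

Call a model **symmetric** if every rule has a symmetric Jacobian everywhere. Call it **cost-sensitive** if $\partial\mathcal P_i/\partial c_i<0$ for at least one rule, path and cost vector. We show that, for cost-sensitive models, symmetry and uniqueness are the only reasons for MSA to converge on all networks.

### 7.1 Symmetric models

The following is the argument of Powell and Sheffi (1982), adapted to allow flat costs and multiple equilibria.

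**Lemma 6.** *MSA converges on every network of a symmetric model under admissible costs.*

*Proof.* Symmetry gives $\mathcal A=\nabla\Psi$ for a function $\Psi$. Define

$$Z(a)=\sum_l\int_1^{a_l}x\tau_l'(x)\,dx-\Psi(\mathcal T(a)),\qquad Q_k=\sum_l\tau_l'(a_l^k)\mathcal F_l(a^k)^2.$$

Since $\partial Z/\partial a_l=-\tau_l'\mathcal F_l$, we have $Z(a^{k+1})\le Z(a^k)-s_kQ_k+Cs_k^2$. Thus $\sum s_kQ_k<\infty$. Each step changes the link costs by at most $C(s_k\sqrt{Q_k}+s_k^2)$.

Fix $T>0$. For large $k$, choose $j<k$ with $T\le\sum_{i=j}^{k-1}s_i\le T+1$. By Cauchy–Schwarz, the costs vary by $o(1)$ between iterations $j$ and $k$, and so do the targets. The iterate $a^k$ is a convex combination of these targets and $a^j$, and the weight of $a^j$ is at most $e^{-T}$. Hence $\limsup\|\mathcal F(a^k)\|\le Ce^{-T}$. Let $T\to\infty$. ∎

### 7.2 From multiple equilibria to oscillation

We need a standard fact about a square matrix $M$ and diagonal matrices $\Theta$ with entries in $[0,1]$.

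- **(P)** If all principal minors of $I-M$ are positive, the matrices $I-\Theta M$ have uniformly bounded inverses.

Indeed, $\det(I-\Theta M)$ is affine in each entry of $\Theta$. At the vertices of the cube, it equals one or a principal minor of $I-M$.

**Lemma 7.** *Suppose a model is cost-sensitive and not symmetric, and some network has $\beta\gamma>1$. Then some network of the model, with admissible costs, has exactly one SUE $\hat a$, and:*

1. *$\mathcal G'(\hat a)$ has an eigenvalue with real part greater than one;*
2. *$\mathcal G'(\hat a)$ has a non-real eigenvalue $z$ such that $\operatorname{Re}z$ is not an eigenvalue and $\bar b<\beta\operatorname{Re}z$.*

*Proof.* Fix a rule and cost vector with a negative diagonal derivative. Fix a second rule and cost vector with $\partial\mathcal P_i/\partial c_{i'}\ne\partial\mathcal P_{i'}/\partial c_i$.

Take a network, costs $t$, and a witness for some $\lambda>1/\beta$. Splitting links in series preserves the witness. We may thus assume that each $t_l$ is less than half of every entry of the two fixed cost vectors. Write $a=\mathcal A(t)$ and $H=H(t)$.

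*Step 1: A link whose flow rises with its cost.* Choose $b\in(1/\lambda,\beta)$ such that no principal minor of $I-bH$ vanishes. This excludes only finitely many values. By Lemma 1 and (P), some principal minor is negative.

Take a minimal link set with a negative minor, and write it as $\{o\}\cup Q$ with $o\notin Q$. We call $o$ the *port*. All principal minors of $I-bH_{QQ}$ are positive. Define

$$R(z)=H_{oo}+bH_{oQ}(zI-bH_{QQ})^{-1}H_{Qo}.$$

The Schur complement $1-bR(1)$ is negative, so $R(1)>1/b$.

*Step 2: A ring of three copies.* Take three copies of the network, indexed by $j\in\mathbb Z_3$. For each $j$, add two OD pairs.

- The first has demand $\varepsilon d$ and the first fixed rule. Its path with a negative diagonal derivative contains ports $j$ and $j+1$.
- The second has demand $\varepsilon$ and the second fixed rule. Its path $i$ contains port $j$, and its path $i'$ contains port $j+1$.

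Each path of a new pair also receives a private link of constant cost. Choose these costs so that the fixed cost vectors occur when every port costs $t_o$.

Consider the flows that the new pairs place on the ports, divided by $a_o$. Their Jacobian with respect to the logarithms of the port costs is circulant. For large fixed $d$, we can write it as

$$\varepsilon(\sigma I-N),\qquad N=\delta I+\alpha\Pi+\alpha'\Pi^T,$$

where $\Pi$ is the cyclic permutation matrix and $\alpha\ne\alpha'$ are positive. Only $\sigma-\delta$ is determined, so we may choose

$$\sqrt{\alpha\alpha'}<\delta<(\alpha+\alpha')/2.$$

The eigenvalues of $N$ are

$$\mu_0=\delta+\alpha+\alpha',\qquad \mu_\pm=\delta-\tfrac12(\alpha+\alpha')\pm\tfrac{\sqrt3}{2}(\alpha-\alpha')\,\mathrm i.$$

Thus $\operatorname{Re}\mu_\pm<0$ and $|\mu_\pm|<\mu_0$. The principal minors $\delta$, $\delta^2-\alpha\alpha'$ and $\mu_0|\mu_+|^2$ are all positive.

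Let $\hat a$ be the flows loaded at the base costs. Take a smooth function $\chi$ with $0\le\chi'\le1$, equal to the identity on $[-1,1]$, and with $\chi'=0$ outside $[-2,2]$. Put $\chi_\eta(y)=\eta\chi(y/\eta)$ and $b'=1/(R(1)+\varepsilon\sigma)$. In each copy, set

$$\tau_l(x)=t_l\exp\chi_{K\eta}\Big(b\,\frac{x-\hat a_l}{a_l}\Big)\quad(l\in Q),\qquad
\tau_o(x)=t_o\exp\chi_\eta\Big(b'\,\frac{x-\hat a_o}{a_o}\Big),$$

where $K=1+2\|b(I-bH_{QQ})^{-1}H_{Qo}\|_\infty$. All other costs are constant. Then $\hat a$ is an SUE.

We choose $\varepsilon$ small and then $\eta$ small. At $\hat a$, the elasticities are $b$ on $Q$ and $1/R(1)+O(\varepsilon)<b$ on the ports. Elsewhere they exceed these values by at most $O(\eta)$. The costs are therefore admissible.

*Step 3: Uniqueness.* At any SUE, let $u$ collect the logarithms of the ratios of costs to base costs, and let $v\in\mathbb R^3$ be its port entries. Then $\|u\|=O(\eta)$ and $|v_j|\le2\eta$. In copy $j$,

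$$u_Q=\chi_{K\eta}\big(bH_{QQ}u_Q+bH_{Qo}v_j+O(\|u\|^2)\big).$$

By the choice of $K$, the vector $\bar u_Q=b(I-bH_{QQ})^{-1}H_{Qo}v_j$ solves the same equation without the error term. Subtract the two equations. The secant slopes of $\chi$ lie in $[0,1]$, so (P) gives $u_Q=\bar u_Q+O(\|u\|^2)$.

The port equations now become

$$v=\chi_\eta\big((I-\varepsilon b'N)v+O(\|u\|^2)\big).$$

Since $N$ has positive principal minors, (P) gives $v=O(\|u\|^2)$. Hence $\|u\|\le C\eta\|u\|$, with $C$ independent of $\eta$. For small $\eta$, this forces $u=0$, and the SUE is $\hat a$.

*Step 4: Eigenvalues.* Eliminate the links of $Q$ from the eigenvalue equation at $\hat a$. A number $z$ near one is an eigenvalue exactly when, for some eigenvalue $\mu$ of $N$,

$$R(z)-zR(1)=\varepsilon\big(\mu+\sigma(z-1)\big).$$

This equation does not involve $\eta$. Its left side vanishes at one. It is not identically zero, because $R$ is bounded at infinity. It therefore equals $c_0(z-1)^n+O((z-1)^{n+1})$ for some real $c_0\ne0$ and $n\ge1$. By Rouché's theorem, the eigenvalues near one are

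$$z=1+\varepsilon^{1/n}(w+o(1)),\qquad w^n=\mu/c_0,\qquad \mu\in\{\mu_0,\mu_+,\mu_-\}.$$

For one choice of $\mu$ we have $\operatorname{Re}(\mu/c_0)>0$. Its principal $n$th root proves property 1.

For property 2, take any root belonging to $\mu_+$. It is non-real. A real eigenvalue near one must belong to $\mu_0$, whose roots $w$ have strictly larger modulus, so it cannot equal $\operatorname{Re}z$. Finally, $\bar b\le b<\beta\operatorname{Re}z$ for small $\varepsilon$. ∎

### 7.3 The classification

To pass from these costs to BPR costs, we use the Hopf bifurcation theorem for possibly multiple eigenvalues (Chow et al., 1978). Suppose a twice continuously differentiable one-parameter family of vector fields has a common equilibrium. Suppose that at some parameter value its Jacobian is nonsingular and has purely imaginary eigenvalues, all crossing the imaginary axis transversally from left to right. Then nonconstant periodic orbits exist arbitrarily near that equilibrium and parameter value.

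**Theorem 4 (Classification).** *For a cost-sensitive model and any $\beta>0$, the following are equivalent.*

1. *MSA converges on every network of the model under all BPR costs.*
2. *MSA converges on every network of the model under all admissible costs.*
3. *The model is symmetric, or SUE is unique on every network of the model under all BPR costs.*

*If these conditions fail, some network with admissible costs has a unique SUE and the following property. For each box $\mathbb X$ there is $\bar s>0$ such that, for every sequence with $s_k\le\bar s$ and $\sum s_k=\infty$, the residual fails to tend to zero from almost every start in $\mathbb X$.*

*Proof.* Statement 3 implies statement 2 by Lemma 6 and Theorem 2, and statement 2 implies statement 1. Suppose statement 3 fails. By Theorem 1, some network has $\beta\gamma>1$. Take the network of Lemma 7.

*Failure from almost every start.* The matrix $\mathcal F'(\hat a)$ has an eigenvalue with positive real part. Split $\mathbb R^L$ into its invariant subspaces $V_+$ and $V_0$, for eigenvalues with positive and non-positive real parts. Choose an inner product making them orthogonal, with

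$$\langle v,\mathcal F'(\hat a)v\rangle\ge3c\|v\|^2\ \text{ on }V_+,\qquad
\langle v,\mathcal F'(\hat a)v\rangle\le c\|v\|^2\ \text{ on }V_0.$$

Put $\Gamma(v)=\|v_+\|^2-\|v_0\|^2$. For two runs in a small ball about $\hat a$ with the same small steps, their differences $v^k$ satisfy

$$\Gamma(v^{k+1})\ge(1+4cs_k)\,\Gamma(v^k).$$

If both runs remain in the ball from iteration $k$ onward, boundedness forces $\Gamma(v^k)\le0$. The $k$th iterates of all such runs therefore lie on a Lipschitz graph over $V_0$, which has measure zero.

Small MSA steps are bi-Lipschitz on $\mathbb X$, so the corresponding starts also have measure zero. Take the union over $k$. Since the SUE is unique, the residual can tend to zero only if the run tends to $\hat a$. This proves the last assertion.

*Failure under BPR costs.* By (B1), we can replace the costs by BPR costs with the same values at $\hat a$ and with elasticities multiplied by a parameter $\xi$. Property 2 of Lemma 7 permits this for $\xi$ near $1/\operatorname{Re}z$. The residual Jacobian becomes $\xi\mathcal G'(\hat a)-I$.

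At $\xi=1/\operatorname{Re}z$, this matrix is nonsingular and has imaginary eigenvalues, all crossing transversally from left to right. Hence, for some BPR costs, the equation $\dot a=\mathcal F(a)$ has a nonconstant periodic solution $x(\cdot)$. It remains to find an MSA run that follows it.

Choose a neighborhood of the orbit on which $\|\mathcal F\|$ is bounded away from zero. Modify $\mathcal F$ outside it to be bounded and globally $\Lambda$-Lipschitz. Divide the time interval $[n,n+1]$ into $N_n=N_02^{n^2}$ equal steps, for an integer $N_0\ge2\Lambda$. This is a standard step-size sequence.

Let $\Phi_n$ be the composition of the MSA steps in interval $n$. It has an $e^{2\Lambda}$-Lipschitz inverse, and the error bound for Euler's method gives $\|\Phi_n(x(n))-x(n+1)\|\le C/N_n$. The points $\Phi_0^{-1}\cdots\Phi_{n-1}^{-1}(x(n))$ therefore form a Cauchy sequence. At time $n$, the run from its limit is within

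$$C\sum_{j\ge n}e^{2\Lambda(j+1-n)}/N_j$$

of $x(n)$. For large $N_0$, the whole run stays in the chosen neighborhood. It is thus a run for the unmodified mapping, and its residual does not tend to zero. Statement 1 fails. ∎

Both failure arguments can be carried out within any affine subspace containing the range of $\mathcal A$. The subspace contains all periodic orbits, and its direction space contains $V_+$. Restricting a fixed-demand model to demand-feasible starts therefore does not avoid the failure.

## 8 Conclusion

For smooth, cost-sensitive choice models with prescribed path sets and separable costs of bounded elasticity, MSA converges on every network for exactly two reasons: symmetry or uniqueness. Under uniqueness, real eigenvalues at the equilibria of refined networks control global convergence and its rate. With a margin in the elasticity and $\kappa$-regularity, the rate is independent of network size. Any uniqueness theorem for a class of networks closed under refinement, valid for all BPR costs of a given exponent, is therefore also a convergence theorem.

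Three questions remain. First, our BPR counterexample uses a specially chosen start and step-size sequence. Failure from almost every start is proved only for costs that level off. Second, Lemma 2 calibrates each link against its own flow alone, so the argument does not cover costs that depend on several link flows. Third, it would be useful to have a step-size rule that attains the rate of Theorem 3 without knowing its constants.

## References

Bagchi, D., Boyles, S. D. (2026). Spectral analysis of the logit mapping and implications for stochastic user equilibrium algorithms. arXiv:2605.21843.

Bar-Gera, H., Boyce, D. (2006). Solving a non-convex combined travel forecasting model by the method of successive averages with constant step sizes. *Transportation Research B* 40.

Bhattacharya, D., Makiranta, M. (2026). Discrete choice under congestion: equilibrium and welfare. arXiv:2611.07787.

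Cantarella, G. E. (1997). A general fixed-point approach to multimode multi-user equilibrium assignment with elastic demand. *Transportation Science* 31.

Cantarella, G. E., Cascetta, E. (1995). Dynamic processes and equilibrium in transportation networks: towards a unifying theory. *Transportation Science* 29.

Castillo, E., Menéndez, J. M., Jiménez, P., Rivas, A. (2008). Closed form expressions for choice probabilities in the Weibull case. *Transportation Research B* 42.

Chow, S.-N., Mallet-Paret, J., Yorke, J. A. (1978). Global Hopf bifurcation from a multiple eigenvalue. *Nonlinear Analysis* 2.

Cima, A., van den Essen, A., Gasull, A., Hubbers, E., Mañosas, F. (1997). A polynomial counterexample to the Markus–Yamabe conjecture. *Advances in Mathematics* 131.

Daganzo, C. F., Sheffi, Y. (1977). On stochastic models of traffic assignment. *Transportation Science* 11.

Einsiedler, M., Mouat, R., Tuncel, S. (2003). When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element? *Monatshefte für Mathematik* 140.

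Foster, D. P., Vohra, R. V. (1997). Calibrated learning and correlated equilibrium. *Games and Economic Behavior* 21.

Hardy, G. H., Littlewood, J. E., Pólya, G. (1952). *Inequalities*, 2nd ed. Cambridge University Press.

Konishi, H. (2004). Uniqueness of user equilibrium in transportation networks with heterogeneous commuters. *Transportation Science* 38.

Kraaijevanger, J. F. B. M. (1991). A characterization of Lyapunov diagonal stability using Hadamard products. *Linear Algebra and its Applications* 151.

May, R. M., Leonard, W. J. (1975). Nonlinear aspects of competition between three species. *SIAM Journal on Applied Mathematics* 29.

Powell, W. B., Sheffi, Y. (1982). The convergence of equilibrium algorithms with predetermined step sizes. *Transportation Science* 16.

Qu, K., Gu, Y., Zang, Z., Chen, A., Xu, X. (n.d.). Modeling the non-identical perception variance in day-to-day dynamics via weibit-based network loading function. Manuscript, PolyU Institutional Research Archive, 10397/116737.

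Reeb, D., Wolf, M. M. (2015). Tight bound on relative entropy by entropy difference. *IEEE Transactions on Information Theory* 61. arXiv:1304.0036.

Ruozzi, N., Tatikonda, S. (2013). Message-passing algorithms for quadratic minimization. *Journal of Machine Learning Research* 14.

Sheffi, Y., Powell, W. B. (1982). An algorithm for the equilibrium assignment problem with random link times. *Networks* 12.

Yao, R., Zhang, K. (2026). Perturbed utility Markovian traffic equilibrium: theory and computation. arXiv:2607.09568.

## Appendix A: Worked examples with weibit route choice

Consider the weibit rules $\mathcal P_i(c)=c_i^{-4}/\sum_jc_j^{-4}$, where $c$ is the vector of additive path costs. They are cost-sensitive. They are not symmetric, since $\partial\mathcal P_i/\partial c_j=4\mathcal P_i\mathcal P_j/c_j$ for $i\ne j$.

### A.1 At most twenty paths per OD pair

Let $u$ be a witness for $\lambda$, and put $w_i=\sum_{l\in i}t_lu_l/c_i$. Let $\mathbb E_r$ denote averaging over the choice shares of OD pair $r$. Differentiation and Cauchy–Schwarz give

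$$\sum_lm_lu_l(Hu)_l=4\sum_rd_r\big(\mathbb E_r[cw]\,\mathbb E_r[w]-\mathbb E_r[cw^2]\big),\qquad
\sum_lm_lu_l^2\ge\sum_rd_r\,\mathbb E_r[cw^2].$$

Relative to the form $\mathbb E_r[cw^2]$, the form $\mathbb E_r[cw]\,\mathbb E_r[w]$ has largest eigenvalue $(1+\sqrt{S_r})/2$, where $S_r=\mathbb E_r[c]\,\mathbb E_r[1/c]$. This exceeds one whenever the path costs differ, so the rule is not monotone. Summing (3) with weights $m_l$ gives $\lambda\le2\max_r(\sqrt{S_r}-1)$.

Put $\ell(y)=\log\sum_ic_i^{-y}$, so that $\log S_r=\ell(3)-2\ell(4)+\ell(5)$. The quantity $y^2\ell''(y)$ is the variance of $\log p_i$ under the distribution $p_i\propto c_i^{-y}$. On $n\ge2$ points, this variance is at most $1+\frac14\log^2(n-1)$ (Reeb and Wolf, 2015, Theorem 8). For $n\le20$, that is less than $3.17$. Integrating twice gives $S_r\le(16/15)^{3.17}$, and therefore $\gamma<0.22$.

Theorems 2 and 3 thus apply with $\beta=4.5$ and $\beta'=4$. MSA converges on every network with quartic BPR costs and at most twenty paths per OD pair, although this model is neither symmetric nor monotone.

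### A.2 The Braess network with many bridge paths

Take demand $4$ from O to D. Links OA and BD have cost $1+x^4/9$, and AD and OB are zero-cost connectors. The bridge from A to B consists of nine consecutive pairs of parallel links, each of constant cost $20/9$. There are two outer paths and $512$ bridge paths.

Suppose OA and BD both carry flow $x$ and have cost $t$. The total bridge share $q$ satisfies

$$\frac q{1-q}=\Big(\frac{2t}{t+10}\Big)^4,$$

and the target flow on both links is $2+2q$. At $x=3$, we have $t=10$ and $q=1/2$, so this is an SUE. The derivative of the target flow there is $6/5$. Since the target flow always lies between $2$ and $4$, there are further equilibria in $(2,3)$ and $(3,4)$.

Once $514$ paths per OD pair are allowed, the same weibit model therefore fails the conditions of Theorem 4 for $\beta=4$.
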